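# Exact and Approximate Bank Selection over Structured Control-flow Graphs with Arbitrarily Many Banks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of bank selection instructions, a Partial Constraint Satisfaction Problem (PCSP) over the control-flow graph $G$ of a program. Its domain $D$ consists of the memory banks. For structured programs, Cai and Goharshady solve it in time $O(|G|\cdot|D|^6)$ using Series-Parallel-Loop (SPL) decompositions. We ask whether the number of banks has to appear in the runtime at all. We use the standard cost model, in which each edge has a nonnegative weight that is paid when an instruction is placed on it. If the weights are execution frequencies, we find an optimal placement in time $O(|G|)$ on structured programs, for any number of banks, and in polynomial time on arbitrary control-flow graphs. For arbitrary weights, including code size, we find a $(1+\varepsilon)$-approximation on structured programs in time $O(|G|\cdot(\log|G|+1/\varepsilon)^5)$. In contrast, an exact near-linear algorithm for arbitrary weights would detect triangles in near-linear time. As a by-product, we compute minimum isolating cuts for any number of terminal groups in linear time on graphs of bounded treewidth.

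**Keywords:** Structured Programs · Compiler Optimization · Bank Selection · Graph Decompositions · Isolating Cuts

## 1 Introduction

***PCSP and Bank Selection.*** A PCSP over a graph asks for one value per vertex so as to minimize a sum of edge costs, each determined by the values at the two endpoints. In bank selection, the graph is a control-flow graph (CFG), and the value of a vertex is the memory bank known to be active there. Some statements need a particular bank, and activating a bank takes an instruction. A compiler may minimize the number of such instructions that it emits (code size) or the number that are executed (speed).

***Previous Algorithms.*** Scholz, Burgstaller and Xue [16] treat both objectives by partitioned Boolean quadratic programming, with exponential worst-case time for exact solutions. Li et al. [14] study code size in a related model. They give NP-hardness, a 2-approximation and polynomial special cases such as trees. In the model used here, code size is NP-hard on general CFGs [12].

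Structured programs have bounded treewidth [17], so dynamic programming for PCSPs [11] applies to them. In this way, Krause [12] obtained time $O(|G|\cdot t\cdot|D|^{t+1})$ for treewidth $t$. Cai and Goharshady [5] obtained $O(|G|\cdot|D|^6)$ from the SPL decompositions of [6]. A routine refinement, recalled in Section 2, lowers the exponent to five. These bounds are linear only for fixed $D$, and a program can mention $\Theta(|G|)$ banks.

***Cut-based Algorithms.*** Choosing between two values is often a minimum cut problem; see [18] for a recent application to switching costs. For $k$ groups of terminals, an *isolating cut* separates one group from all the others. In undirected graphs, minimum isolating cuts can be chosen with disjoint sides [7], and the same phenomenon underlies multiflows in Eulerian digraphs [10]. All $k$ cuts can be found with $O(\log k)$ maximum flows [1, 9, 13]. The closest work to our exact algorithm is that of Gridchyn and Kolmogorov [9], who prove this bound for a relaxation of the Potts model.

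***Our Contribution.*** We ask whether bank selection needs any dependence on $|D|$. Throughout, an instruction on edge $e$ costs $w(e)\ge0$. We say that $w$ is *flow-like* if the outgoing weight is at most the incoming weight at every vertex whose value is not prescribed. Execution frequencies have this property. We prove the following results.

1. For flow-like weights, bank selection is solvable in polynomial time on every CFG (Theorem 1).
2. For flow-like weights and structured programs, it is solvable in time $O(|G|)$ (Theorem 2). The same algorithm removes the factor $\log k$ for isolating cuts on graphs of bounded treewidth (Corollary 1).
3. For arbitrary weights and structured programs, a $(1+\varepsilon)$-approximation is computable in time $O(|G|\cdot(\log|G|+1/\varepsilon)^5)$ (Theorem 3).
4. For arbitrary weights, exact optimization is at least as hard as triangle detection, even on structured programs without loops (Theorem 4).

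All algorithms are deterministic, and no hidden constant depends on $D$. The first result is classical uncrossing, whose relevance to bank selection seems to have gone unnoticed. The second and third are our main results. Both compute a short list of candidate banks for each vertex and then solve the PCSP on these lists. The exact algorithm finds its lists by extending the majority vote of Boyer and Moore [4] from sequences to cut functions. The approximation algorithm grows them greedily.

***Organization.*** Section 2 reviews SPL decompositions and Section 3 defines the problem. Sections 4 and 5 present the two algorithms. Section 6 gives the reduction from triangle detection.

## 2 SPL Decompositions

***Structured Programs.*** As in [5, 6], programs are generated by

$$P := \texttt{skip} \mid \texttt{break} \mid \texttt{continue} \mid P;P \mid \texttt{if }\varphi\texttt{ then }P\texttt{ else }P\texttt{ fi} \mid \texttt{while }\varphi\texttt{ do }P\texttt{ od},$$

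where `skip` stands for any statement that does not affect control flow.

***SPL Graphs [6].*** The CFG of such a program has four special vertices $S,T,B,C$. The three atomic statements have a single edge, from $S$ to $T$, $B$ and $C$ respectively. The other constructs correspond to three operations.

1. *Series:* identify $T_1$ with $S_2$, $B_1$ with $B_2$, and $C_1$ with $C_2$. The result has $S=S_1$ and $T=T_2$.
2. *Parallel:* identify the corresponding special vertices of the two graphs.
3. *Loop:* add new special vertices $S,T,B,C$ and the edges $(S,S_1)$, $(S,T)$, $(T_1,S)$, $(C_1,S)$, $(B_1,T)$.

We keep parallel edges and write $|G|=|V|+|E|$. The tree of operations is the *SPL decomposition*. It has $O(|G|)$ nodes and is obtained by parsing the program.

***Tree Decompositions.*** A tree decomposition is a tree with a *bag* $X_i\subseteq V$ at each node $i$. Every edge has both endpoints in some bag, and the bags containing any given vertex form a nonempty subtree. The *width* is the largest bag size minus one. All our tree decompositions have $O(|G|)$ nodes. By duplicating bags, we may assume maximum degree three.

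An SPL decomposition yields a tree decomposition of width four in linear time:

- An atomic or parallel node gets its four special vertices as its bag.
- A series node also gets the vertex $T_1=S_2$.
- A loop node becomes an upper bag $\{S,T,B,C,B_1\}$ and a lower bag $\{S,S_1,T_1,B_1,C_1\}$.

Each edge lies in a bag of the node that creates it. Each subgraph meets the rest of $G$ only in its special vertices, which lie both in its top bag and in the bag above. The subtree condition follows by induction.

***PCSPs with Lists.*** Suppose every vertex must take its value from its own list of at most $\ell$ values. The standard dynamic program [11] finds an optimal assignment in time $\ell^{t+1}t^{O(1)}|G|$ on a decomposition of width $t$. For structured programs, this is $O(|G|\cdot\ell^5)$. We call it the *list solver*.

## 3 Placement of Bank Selection Instructions

***Domain.*** Following [5, 12], the domain $D$ consists of the banks and a symbol $\bot$ for an unknown bank. For $a\in D$, let $R_a$ be the set of vertices pre-assigned to $a$. In a program, the entry vertex is pre-assigned, normally to $\bot$. The remaining vertices are *free* and form the set $F$. An *assignment* is a map $A:V\to D$ that respects the pre-assignments.

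***Cost Function.*** Given weights $w:E\to\mathbb R_{\ge0}$, we minimize

$$\mathrm{cost}(A)=\sum_{e=(u,v)\in E}w(e)\cdot[A(v)\ne\bot\text{ and }A(v)\ne A(u)],$$

where $[\cdot]$ is 1 if the condition holds and 0 otherwise. The minimum is denoted by $\mathrm{OPT}$. Arithmetic on weights and comparisons of bank names take unit time.

The code-size cost function of [5] is the case $w(e)\in\{c_0,c_1\}$, where $c_1$ applies to taken branches. The experiments there use $w\equiv1$. We do not consider an arbitrary cost table on each edge, since reading such tables already takes time $|E|\cdot|D|^2$.

***Execution Frequencies.*** Let $\sigma(v)$ be the weight entering $v$ minus the weight leaving $v$. The weights are *flow-like* if $\sigma(v)\ge0$ for all $v\in F$.

Suppose $w(e)$ counts the traversals of $e$ in a collection of finite runs. Then $\mathrm{cost}(A)$ is the number of selection instructions executed. These weights are flow-like, since each departure from a free vertex follows an arrival. The same holds for finite expected counts. Charging extra for taken branches can destroy the property, in which case Section 5 applies.

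***Example.*** Let $v$ be a free loop header. For each bank $b$, it has an edge to and an edge from a vertex of $R_b$, both of weight $f_b$. Put $f=\sum_b f_b$. Assigning $\bot$ to $v$ costs $f$, and assigning $b$ costs $2(f-f_b)$. Hence a bank helps only if it has a strict majority of the accesses. If the edges back to $v$ have weight zero instead, the weights are not flow-like. Then $b$ costs $f-f_b$, and the most frequent bank is best however small its share is.

***Objective in Terms of Cuts.*** For a bank $b$ and $U\subseteq F$, let $\phi_b(U)$ be the total weight of the edges entering $U\cup R_b$. As a directed cut function, $\phi_b$ is submodular:

$$\phi_b(U\cap W)+\phi_b(U\cup W)\le\phi_b(U)+\phi_b(W).\tag{1}$$

A *family* $\mathbf U=(U_b)$ has one subset of $F$ for each bank, and we put $\Phi(\mathbf U)=\sum_b\phi_b(U_b)$. Unions, intersections and inclusions of families are taken bank by bank, so $\Phi$ also satisfies (1). Assignments correspond to families of pairwise disjoint sets through $U_b=F\cap A^{-1}(b)$, and then $\mathrm{cost}(A)=\Phi(\mathbf U)$.

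## 4 Our Exact Algorithm

In this section, the weights are flow-like. It is convenient to imagine infinitely many additional banks with $R_b=\emptyset$. They do not change the optimum.

***Local Terms.*** For $Y\subseteq V$, twice the weight entering $Y$ equals $\sum_{v\in Y}\sigma(v)$ plus the weight of all edges with exactly one endpoint in $Y$. Thus, up to a constant depending on $b$, the function $2\phi_b(U)$ is the sum of the following *terms*.

- (a) For each edge $e$ between two distinct free vertices: $w(e)\cdot[\text{exactly one endpoint of }e\text{ is in }U]$.
- (b) For each free vertex $v$: $\sigma(v)\cdot[v\in U]$.
- (c) For each edge $e$, in either direction, between a free vertex $v$ and a vertex of $R_a$: $-w(e)\cdot[v\in U]$ if $b=a$, and $w(e)\cdot[v\in U]$ otherwise.

Each term is a system $(g_b)$ of set functions, one per bank.

**Lemma 1.** *Every term satisfies, for all banks $b\ne c$ and all sets $U,W$,*

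$$g_b(U)+g_c(W)\ge g_b(U\setminus W)+g_c(W\setminus U).\tag{2}$$

*Proof.* Terms (b) and (c) have the form $g_b(U)=\alpha_b[v\in U]$, with $\alpha_b+\alpha_c\ge0$ for $b\ne c$. The left side of (2) minus the right side is $(\alpha_b+\alpha_c)[v\in U\cap W]\ge0$.

For (a), the claim is clear if both $U$ and $W$ separate the endpoints of $e$, or if neither does. If only one does, then the other contains both endpoints or none. So one of the two differences contains no endpoint, and the right side is at most $w(e)$. ∎

By (1), the minimizers of $\phi_b$ are closed under intersection. Let $U_b^*$ be the least one.

**Theorem 1.** *On any directed graph with flow-like weights, the sets $U^*_b$ are pairwise disjoint and form an optimal assignment. Hence bank selection with flow-like weights is solvable in polynomial time.*

*Proof.* Summing over the terms shows that $(\phi_b)$ satisfies (2). Apply this to $U_b^*$ and $U_c^*$. It follows that $U_b^*\setminus U_c^*$ also minimizes $\phi_b$, so $U_b^*\cap U_c^*=\emptyset$. The resulting assignment minimizes every summand of $\Phi$. Each $U_b^*$ with $R_b\neq\emptyset$ is found by one minimum cut computation, and the others are empty. ∎

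The terms above have the form treated in [9], so $O(\log|D|)$ maximum flows also suffice. To reach linear time, we will name a single candidate bank for each vertex without computing these cuts first.

***Summaries.*** Let $X\subseteq F$. A *table* on $X$ assigns a number $m(P,Q)$ to every pair $P\subseteq Q\subseteq X$. Two tables $m,m'$ are *compatible* if

$$m(U\setminus W,U)+m'(W\setminus U,W)\ge0\qquad\text{for all }U,W\subseteq X.$$

Let $(g_b)$ be a system of functions on the subsets of $X$. A *summary* of it is a system of tables $(m_b)$ with two properties.

- *Soundness:* $m_b(P,Q)\le g_b(Q)-g_b(P)$ for all $b$ and all $P\subseteq Q$.
- *Coherence:* $m_b$ and $m_c$ are compatible whenever $b\ne c$.

A summary is stored as a finite list of banks with their tables, together with one default table shared by all unlisted banks. By Lemma 1, the exact differences $g_b(Q)-g_b(P)$ of a term form a summary with at most one listed bank.

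A table need not consist of the differences of any set function. This freedom is what lets us merge banks.

***Operations on Summaries.*** We use four operations.

1. *Extension.* For $X\subseteq X'$, the tables $m_b(P\cap X,Q\cap X)$ summarize the functions $g_b(Q\cap X)$ on $X'$.

2. *Addition.* The sum of summaries of two systems on $X$ summarizes the sum of the systems. We list a bank if either summary lists it.

3. *Projection.* Let $(m'_b)$ summarize $(g'_b)$ on $X'\supseteq X$, and let $g_b(Q)=\min\{g'_b(Q'):Q'\cap X=Q\}$. We set
$$m_b(P,Q)=\min_{\substack{Q'\subseteq X'\\ Q'\cap X=Q}}\ \max_{\substack{P'\subseteq Q'\\ P'\cap X=P}}m'_b(P',Q').$$

4. *Compression.* Call a bank *tame* if its table is compatible with itself. Unlisted banks are tame, by coherence applied to two of them. We remove all tame banks from the list. The new default table is the entrywise minimum of the tables of all tame banks.

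Extension and addition clearly preserve soundness and coherence. We now check the other two operations.

**Lemma 2.** *Projection produces a summary of $(g_b)$.*

*Proof.* Choose $Q'$ attaining $g_b(Q)$. Every $P'$ in the inner maximum satisfies

$$m'_b(P',Q')\le g'_b(Q')-g'_b(P')\le g_b(Q)-g_b(P).$$

This proves soundness.

For coherence, fix $b\ne c$ and $U,W\subseteq X$. Let $U'$ attain the outer minimum in $m_b(U\setminus W,U)$, and let $W'$ attain it in $m_c(W\setminus U,W)$. Then $U'\setminus W'$ and $W'\setminus U'$ are admissible in the respective inner maxima. Therefore

$$m_b(U\setminus W,U)+m_c(W\setminus U,W)\ge m'_b(U'\setminus W',U')+m'_c(W'\setminus U',W')\ge0.\qquad∎$$

**Lemma 3.** *Compression produces a summary of the same system with at most $4^{|X|}$ listed banks.*

*Proof.* Entries only decrease, so soundness is preserved. Fix $U,W\subseteq X$. For the old tables, write $x_b=m_b(U\setminus W,U)$ and $y_b=m_b(W\setminus U,W)$. We know that $x_b+y_c\ge0$ if $b\ne c$, and also if $b=c$ is tame.

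Let $b\ne c$. After compression, the sum that must be nonnegative equals $x_{b'}+y_{c'}$. Here $b'$ is some tame bank if $b$ is tame, and $b'=b$ otherwise; the same holds for $c'$. If $b'=c'$, this bank must be tame, because $b\ne c$. So the sum is nonnegative in all cases, and coherence is preserved.

Next, suppose $x_b+y_b<0$ and $x_c+y_c<0$ for two distinct banks. Then $(x_b+y_c)+(x_c+y_b)<0$, contradicting coherence. Hence each of the $4^{|X|}$ pairs $(U,W)$ witnesses that at most one bank is not tame. ∎

***Computing the Candidates.*** Take a tree decomposition of width $t$ and delete the pre-assigned vertices from its bags. Assign each term to one node whose bag contains its free vertices.

For adjacent nodes $i,j$ and $Q\subseteq X_i\cap X_j$, consider the terms assigned to $i$'s side of the tree edge $ij$. Let $g^{ij}_b(Q)$ be the minimum of their sum, for bank $b$, over all $U\subseteq F$ with $U\cap X_i\cap X_j=Q$.

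Different branches at $i$ share only vertices of $X_i$. Thus $g^{ij}$ is obtained by adding the terms at $i$ to the systems $g^{ki}$ of the neighbors $k\ne j$, all extended to $X_i$, and projecting onto $X_i\cap X_j$. Our algorithm performs these same operations on summaries and compresses after each one. One bottom-up pass and one top-down pass yield summaries of all the systems $g^{ij}$.

For each free vertex $v$, choose a node $i$ with $v\in X_i$. Add the terms at $i$ to the summaries from all neighbors of $i$, and project onto $\{v\}$. The resulting summary satisfies

$$m_b(\emptyset,\{v\})\le 2\min_{U\ni v}\phi_b(U)-2\min_{U\not\ni v}\phi_b(U).\tag{3}$$

Coherence with $U=W=\{v\}$ shows that the left side is negative for at most one bank, which is therefore listed. Let $\kappa(v)$ be this bank, or $\bot$ if there is none.

If $v\in U^*_b$, then every minimizer of $\phi_b$ contains $v$. The right side of (3) is then negative, so $\kappa(v)=b$. Hence the optimal assignment of Theorem 1 gives every free vertex $v$ a value in $\{\kappa(v),\bot\}$. Our algorithm finishes by running the list solver on these lists.

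***Runtime.*** A table has at most $3^{t+1}$ entries, and a summary never lists more than $2\cdot4^{t+1}$ banks. Each operation thus takes time $2^{O(t)}$, and there are $O(|G|)$ operations. The list solver takes time $2^{O(t)}|G|$ as well. We have proved the following.

**Theorem 2.** *Given a tree decomposition of width $t$, bank selection with flow-like weights is solvable in time $2^{O(t)}|G|$, for any number of banks. In particular, for structured programs with flow-like weights, it is solvable in time $O(|G|)$.*

By Theorem 1, every optimal assignment minimizes each $\phi_b$ separately. The output therefore remains optimal if selecting bank $b$ on edge $e$ costs $s_b\cdot w(e)$, for any prices $s_b\ge0$. The same fact gives a result on cuts.

**Corollary 1.** *Let $G$ be an undirected graph with nonnegative weights, given with a tree decomposition of width $t$ and disjoint terminal groups $R_1,\dots,R_k$. Minimum isolating cuts for all $k$ groups can be computed in total time $2^{O(t)}|G|$.*

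*Proof.* Replace each edge by two opposite edges of the same weight. These weights are flow-like, and $\phi_b(U)$ is the weight of the undirected cut around $U\cup R_b$. ∎

## 5 Our Approximation Algorithm

We now consider a structured program with arbitrary nonnegative weights, and let $0<\varepsilon\le1$. The least minimizers of the $\phi_b$ may now overlap heavily, as in the second half of the example in Section 3. We grow a family $\mathbf W$ in rounds, so that each vertex joins at most one new set per round. The list of a free vertex $v$ will consist of $\bot$ and the banks $b$ with $v\in W_b$.

***Bounding the Weights.*** Let $\lambda$ be the least number in $\{0\}\cup w(E)$ such that some assignment pays for no edge of weight greater than $\lambda$.

A threshold can be tested in linear time. Starting from the pre-assigned banks, copy banks backwards along the edges heavier than the threshold. These values are forced. The test fails if a vertex receives a bank that conflicts with an earlier or pre-assigned value. Otherwise it succeeds, with $\bot$ at the remaining free vertices. Binary search thus finds $\lambda$ in time $O(|G|\log|G|)$.

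We have $\lambda\le\mathrm{OPT}\le|E|\lambda$. If $\lambda=0$, the test has produced an optimal assignment. Otherwise, cap all weights at $3|E|\lambda$. An assignment of capped cost at most $2|E|\lambda$ pays for no capped edge. So the optimum is unchanged, and a $(1+\varepsilon)$-approximation for the capped weights is one for the original weights. We may therefore assume that the empty family satisfies

$$\Phi(\emptyset)\le3|E|^2\cdot\mathrm{OPT}.\tag{4}$$

***Rounds.*** We use the balancing theorem of Bodlaender and Hagerup [3]. For fixed $t$, a tree decomposition of width $t$ with $N$ nodes can be converted, in time $O(N)$, into a rooted binary one of width at most $3t+2$ and depth $O(\log N)$. Fix such a decomposition of $G$. Its bags have at most $q=15$ vertices.

A family $\mathbf N$ is *separated* if every bag meets at most one of the sets $N_b$. Its sets are then pairwise disjoint, and its subfamilies are separated too. Our algorithm starts with $\mathbf W^0=\emptyset$ and sets

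$$\mathbf W^{j+1}=\mathbf W^j\cup\mathbf N,\qquad\text{where $\mathbf N$ is a separated family minimizing }\Phi(\mathbf W^j\cup\mathbf N).$$

Write $\Phi_j=\Phi(\mathbf W^j)$. Let $\mathrm{OPT}+\delta_j$ be the least cost of an assignment whose family is contained in $\mathbf W^j$. The errors $\delta_j$ are nonnegative and nonincreasing.

**Lemma 4.** $\Phi_j-\Phi_{j+1}\ge\delta_j/q$.

*Proof.* Let $\mathbf W=\mathbf W^j$, and let $\mathbf O$ be the family of an optimal assignment. The family $\mathbf W\cap\mathbf O$ is disjoint and contained in $\mathbf W$. By (1),

$$\delta_j\le\Phi(\mathbf W\cap\mathbf O)-\Phi(\mathbf O)\le\Phi(\mathbf W)-\Phi(\mathbf W\cup\mathbf O).\tag{5}$$

Call two vertices linked if they share a bag. Split each $O_b$ into its connected components under this relation, and call these *pieces*. The *gain* of a piece $Z\subseteq O_b$ is $\phi_b(W_b)-\phi_b(W_b\cup Z)$. No edge touches two pieces of the same bank. Hence adding any collection of pieces to $\mathbf W$ decreases $\Phi$ by exactly the sum of their gains. By (5), the gains of all pieces sum to at least $\delta_j$.

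The bags meeting a piece form a subtree. We divide the pieces into $q$ classes so that no two pieces in a class meet a common bag, using the usual greedy coloring of subtrees (see [8]). Process the pieces by increasing depth of their top node. Any earlier piece whose subtree intersects the current one meets the bag at the current top node. The pieces are disjoint, so there are at most $q-1$ such pieces, and some class is available.

Each class is a separated family, and some class has total gain at least $\delta_j/q$. ∎

**Lemma 5.** *For every $\mathbf Y\subseteq\mathbf W^j$, we have $\Phi_j\le\Phi(\mathbf Y)$. In particular, $\Phi_j\le\mathrm{OPT}+\delta_j$.*

*Proof.* This is trivial for $j=0$. Suppose it holds for $\mathbf W$, let $\mathbf N$ be the family chosen next, and let $\mathbf Y\subseteq\mathbf W\cup\mathbf N$. By (1) and the induction hypothesis,

$$\Phi(\mathbf Y)\ge\Phi(\mathbf Y\cup\mathbf W)+\Phi(\mathbf Y\cap\mathbf W)-\Phi(\mathbf W)\ge\Phi(\mathbf Y\cup\mathbf W).$$

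Now $\mathbf Y\cup\mathbf W=\mathbf W\cup(\mathbf Y\cap\mathbf N)$, and $\mathbf Y\cap\mathbf N$ is separated. By the choice of $\mathbf N$, the right side is at least $\Phi(\mathbf W\cup\mathbf N)$. ∎

**Lemma 6.** *Let $r_1=\lceil q\ln(3|E|^2)\rceil$, $r_2=\lceil2q/\varepsilon\rceil$ and $r=r_1+r_2$. Then $\delta_r\le\varepsilon\cdot\mathrm{OPT}$.*

*Proof.* Lemmas 4 and 5 give the geometric decrease familiar from greedy algorithms [15]:

$$\Phi_{j+1}-\mathrm{OPT}\le(1-1/q)(\Phi_j-\mathrm{OPT}).$$

With (4), this yields $\Phi_{r_1}\le2\,\mathrm{OPT}$. By Lemma 4, each of the next $r_2$ rounds decreases $\Phi$ by at least $\delta_r/q$. Since $\Phi\ge0$, we get $r_2\delta_r/q\le2\,\mathrm{OPT}$. ∎

***Computing One Round.*** It remains to find $\mathbf N$ without considering every bank at every node. Merge parallel edges by adding their weights, and assign each edge to one node whose bag contains both endpoints. Each node gets at most $q^2$ edges. For an edge $e$, let $\Delta_{e,b}(Z)$ be the change in its contribution to $\phi_b$ when $W_b$ is replaced by $W_b\cup Z$.

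Fix a node $i$, a bank $b$ and $Q\subseteq X_i\cap F$. Consider the families $\mathbf N$ on the free vertices of the subtree of $i$ that are separated within this subtree, with $N_b\cap X_i=Q$ and $N_c\cap X_i=\emptyset$ for all $c\ne b$. Let $\texttt{dp}[i,b,Q]$ be the minimum of $\sum_e\sum_c\Delta_{e,c}(N_c)$ over these families, where $e$ ranges over the edges assigned to the subtree. The value for $Q=\emptyset$ does not depend on $b$. We have

$$\texttt{dp}[i,b,Q]=\sum_{e\text{ assigned to }i}\Delta_{e,b}(Q)+\sum_{k\text{ child of }i}\texttt{best}(k,b,Q\cap X_k),$$

where $\texttt{best}(k,b,Z)$ is defined by two cases.

1. *If $Z\ne\emptyset$*, the child must use the same bank. We minimize $\texttt{dp}[k,b,Q']$ over all $Q'$ with $Q'\cap X_i=Z$.
2. *If $Z=\emptyset$*, the child may use any bank. We minimize $\texttt{dp}[k,c,Q']$ over all $c$ and all $Q'$ with $Q'\cap X_i=\emptyset$. This value is computed once per child.

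The least entry at the root gives an optimal $\mathbf N$ by backtracking.

Call a bank $b$ *present* at $i$ if $R_b\cup W_b$ contains an endpoint of an edge assigned to the subtree of $i$. All absent banks have the same functions $\Delta_{e,b}$ in this subtree. By the recurrence, they have the same entries, which we store once.

These functions are also nonnegative, because the edges in question contribute nothing to $\phi_b(W_b)$. Replacing $N_b$ by $\emptyset$ for an absent bank therefore never increases the value. So in the second case, and at the root, it suffices to examine the present banks and the entry for the empty set.

***Runtime.*** A vertex belongs to at most $r$ of the sets $R_b\cup W_b$. Each edge thus makes at most $2r$ banks present at each of $O(\log|G|)$ nodes. We keep the present banks in sorted lists and merge them upwards. Each stored entry then costs amortized constant time, and a round takes time $O(|G|\cdot r\log|G|)$.

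After $r$ rounds, every list has at most $r+1$ values. We run the list solver on the original decomposition of width four, in time $O(|G|\cdot r^5)$. It returns an assignment of cost $\mathrm{OPT}+\delta_r$. Since $r=O(\log|G|+1/\varepsilon)$, Lemma 6 gives our second main result.

**Theorem 3.** *For a structured program with arbitrary nonnegative edge weights, any number of banks and $0<\varepsilon\le1$, an assignment of cost at most $(1+\varepsilon)\cdot\mathrm{OPT}$ can be computed in time $O(|G|\cdot(\log|G|+1/\varepsilon)^5)$.*

## 6 Hardness of Exact Solutions for Arbitrary Weights

One might hope to combine the exactness of Theorem 2 with the generality of Theorem 3. We show that this would yield a near-linear algorithm for detecting a triangle in a graph with $m$ edges. We know of no such algorithm. The classical bound is $m^{2\omega/(\omega+1)+o(1)}$ [2], where $\omega\ge2$ is the matrix multiplication exponent.

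**Theorem 4.** *Let $\gamma\ge1$. Suppose that bank selection, with any number of banks and nonnegative integer weights of size $O(|G|)$, is solvable exactly in time $O(|G|^\gamma)$ on structured programs without loops. Then triangles in $m$-edge graphs can be detected in time $O(m^\gamma)$.*

*Proof.* Let $H$ be a simple graph with $m\ge1$ edges and no isolated vertices. The banks are three disjoint copies $D_1,D_2,D_3$ of its vertex set and one further bank $o$. Put $M=18m+1$, and write $\oplus$ for parallel composition. We use three gadgets.

- $\mathrm{Force}(L)$ is the parallel composition, over $a\in L$, of paths with two edges. The middle vertex is pre-assigned to $a$, and the edges have weights $M$ and $0$, in this order. The gadget costs $M(|L|-1)$ if its start vertex has a value in $L$, and $M|L|$ otherwise.
- $\mathrm{Step}(L)$ is $\mathrm{Force}(L)$ in parallel with one edge of weight 1.
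- $\mathrm{Pair}(a,b)$ is the series composition of an edge of weight 1, $\mathrm{Step}(\{a,o\})$ and $\mathrm{Step}(\{o,b\})$.

For $i<j$, let $P_{ij}$ be the parallel composition of the $2m$ gadgets $\mathrm{Pair}(a,b)$ in which $a\in D_i$ and $b\in D_j$ are copies of adjacent vertices. Our program is an entry edge of weight 0 followed by

$$\Big(\big((P_{12}\oplus\mathrm{Force}(D_1))\,;\,(P_{23}\oplus\mathrm{Force}(D_2))\big)\oplus P_{13}\Big)\,;\ \mathrm{Force}(D_3).$$

It has size $\Theta(m)$. Let $x_i$ be the start vertex of $\mathrm{Force}(D_i)$, so that $P_{ij}$ runs from $x_i$ to $x_j$.

The Force gadgets have distinct free start vertices, and there are only $18m<M$ edges of weight 1. An optimal assignment therefore gives the start vertex of every $\mathrm{Force}(L)$ a value in $L$. These gadgets then cost a known constant $K$ in total.

In $\mathrm{Pair}(a,b)$, the edges of weight 1 form a path $x_i,p,p',x_j$, with $A(p)\in\{a,o\}$ and $A(p')\in\{o,b\}$. The choice $(a,b)$ costs $1+[A(x_i)\ne a]+[A(x_j)\ne b]$. The choice $(o,o)$ costs 2, and the other two choices cost at least 2. So the best cost is 1 if $A(x_i)=a$ and $A(x_j)=b$, and 2 otherwise.

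At most one gadget in each $P_{ij}$ can cost 1. Hence $\mathrm{OPT}=K+12m-3$ if and only if $H$ has a triangle. ∎

## 7 Conclusion

For bank selection with edge weights on structured programs, the factor $|D|^6$ of the general PCSP algorithm can be removed entirely when the weights are execution frequencies. For arbitrary weights, it can be replaced by $(\log|G|+1/\varepsilon)^5$ at a loss of $1+\varepsilon$.

These are asymptotic results. We have not implemented the algorithms, and the constants in our analysis are large, so the algorithm of [5] may well be faster when there are few banks. The reduction in Theorem 4 also uses unequal weights. It remains open whether the unit-weight problem on structured programs has an exact near-linear algorithm for any number of banks.
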